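\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Variational Regularized\\ Bilevel Estimation of Exponential Random Graph Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I give a short, self-contained proof of the convergence theorems of \citet{choi} for a bilevel algorithm that estimates exponential random graph models. The proof rests on one observation. The upper-level objective does not depend on the mean-field variable, so the length of the update direction bounds the product of the Lagrange multiplier and the lower-level gradient. The update is then a descent direction for the energy function, and two elementary lemmas replace the fourteen of the original proof. The conclusions are also stronger. The one-step remainder falls from $O(\xi^{3/2})$ to $O(\xi^2)$ and vanishes for small step sizes $\xi$. The rate over $T$ iterations improves from $O(T^{-1/4})$ to $O(T^{-1/2})$ at the original step size, and to $O(T^{-1})$ at a small fixed one. The number of inner iterations does not grow with $T$.
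\end{abstract}

\section{Introduction}

Exponential random graph models (ERGMs) allow one link in a network to depend on the others. The price is a normalizing constant that sums over all graphs on $n$ nodes. \citet{melezhu} replace its logarithm with the value of a mean-field optimization problem. \citet{choi} adds an $\ell_2$ penalty to that problem and treats estimation as a bilevel program:
\begin{align*}
&\min_{\theta\in\Theta}\ F(\theta)=-\ip{\theta}{S(g_n)}-f(\theta,\mu^*(\theta))\tag{Upper level}\\
&\text{subject to}\quad \mu^*(\theta)\in\argmin_{\mu\in\U}f(\theta,\mu).\tag{Lower level}
\end{align*}
Here $S(g_n)$ collects the statistics of the observed network, $\mu$ is a matrix of link probabilities, and $f$ is the penalized mean-field objective.

Choi's method is the Variational Regularized Bilevel Estimation Algorithm (VRBEA). Its guarantee concerns an energy function $\Phi$ and a measure of stationarity $\K$, and has two parts \citep[Theorems 6.2.1 and 6.2.2]{choi}. With enough inner iterations and outer step sizes $\xi_t$,
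\begin{align}
\Phi_{t+1}-\Phi_t&\le-\tfrac12\xi_t\K_t+O(\xi_t^{3/2}),\label{choi1}\\
\frac1T\sum_{t=0}^{T-1}\K_t&\le\frac{2}{\sqrt T}\,[\Phi_0-\Phi_T]+O(T^{-1/4})=O(T^{-1/4})\qquad\text{if }\xi_t=T^{-1/2}.\label{choi2}
\end{align}
This paper derives both statements, with smaller remainders, from a single lower bound on the inner product of $\nabla\Phi$ and the update direction.

Section \ref{sec:contrib} explains the simplification and reviews earlier work. Sections \ref{sec:model} and \ref{sec:algo} recall the estimation problem and the algorithm. Section \ref{sec:theory} states the assumptions and theorems, and Section \ref{sec:conclusion} concludes. The whole proof is in Appendix A. Appendix B contains two side remarks that the proof does not use.

\section{Contributions and literature review}\label{sec:contrib}

\subsection{Contributions}

First, I shorten the argument. Let $q$ be the lower-level optimality gap. The algorithm moves against $\delta=\nabla F+\lambda\hat\nabla q$, where $\hat\nabla q$ approximates $\nabla q$. The difficulty is that the multiplier $\lambda$ is unbounded near $q=0$. Earlier proofs control it by the inequality $\lambda\|\hat\nabla q\|\le\eta\|\hat\nabla q\|+\sup\|\nabla F\|$, where $\eta$ is the barrier parameter. This leaves an error of order $\xi_t\sqrt{q_t}$ in every step. To control that error, \citet{choi} sets up a separate recursion for $q_t$ and splits the run at the time $t_0$ when $q_t$ falls below a threshold. I use instead that $F$ depends on $\theta$ alone. The $\mu$-block of $\delta$ is therefore exactly $\lambda\nabla_\mu f$, and
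\begin{equation}
\lambda\,\|\nabla_\mu f\|\le\|\delta\|.\tag{Key}\label{key}
\end{equation}
Every error term is now quadratic in $\|\delta\|$ and $\|\nabla_\mu f\|$, and one use of Young's inequality absorbs the cross terms. The proof needs no outer recursion for $q_t$, no threshold, no division into phases, no Lipschitz bound for $\mu^*(\cdot)$ and no perturbation bound for $\lambda$.

Second, the same calculation gives the rates $O(T^{-1/2})$ and $O(T^{-1})$. In particular, the order $T^{-1/4}$ is not sharp under these assumptions.

Third, the number $K$ of inner iterations is independent of $\xi_t$ and $T$. The original theorems assert this, but their proof takes $K$ of order $\log(1/\xi_t)$. That proof also uses strong convexity of $f(\theta,\cdot)$ and an interior minimizer $\mu^*(\theta)$. I use neither.

\subsection{Related literature}

\subsubsection{Dynamic barrier methods}

The update direction is due to \citet{gong}. \citet{bome} apply it to the value-function form of a bilevel problem. For upper-level objectives that may depend on both variables, they obtain the rate $O(T^{-1/4})$ up to a term exponentially small in $K$. \citet{choi} adapts their lemmas to a projected inner loop and formulates the result through $\Phi$. That paper is the closest to this one, and I know of no other proof of \eqref{choi1} and \eqref{choi2}.

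\citet{cao} study the same direction for simple bilevel problems with exact gradients. They point out that a uniformly bounded multiplier would give the rate $O(1/(\xi T))$ through a weighted sum of the two descent inequalities. Since no such bound is available, they use the bound through $\sup\|\nabla F\|$ and solve an implicit inequality. My argument is of the weighted-sum kind they describe, with \eqref{key} in place of a bound on $\lambda$. In stochastic problems, \citet{ahmadi} and \citet{cortild} control the multiplier by regularizing its formula. Here the algorithm is unchanged.

\subsubsection{The Polyak--\L ojasiewicz inequality}

My treatment of the inner loop is classical. Linear convergence under the Polyak--\L ojasiewicz (PL) inequality goes back to \citet{polyak}, as does summing step lengths to bound the distance to the minimizer; see also \citet{karimi} and \citet{bolte}. The formula for the gradient of the value function is that of \citet{danskin}, and \citet{nouiehed} prove a version under the PL inequality. I include proofs of the cases I need.

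\section{ERGM and its regularized mean-field likelihood}\label{sec:model}

An ERGM gives a simple graph $g$ on $n$ nodes a probability proportional to $\exp(n^2\ip{\theta}{S(g)})$. The parameter $\theta$ lies in $\R^m$, and $S$ is a vector of scaled network statistics, such as edge and triangle counts. These are polynomials in the entries of the adjacency matrix and may involve covariates.

The mean-field variable $\mu$ ranges over a closed set $\U$ of symmetric matrices with zero diagonal and entries in $[0,1]$. Gradients and projections in $\mu$ are taken in the Euclidean space of symmetric zero-diagonal matrices with the Frobenius norm. For a penalty $\epsilon>0$ and any $\theta\in\R^m$, let
\begin{gather*}
f(\theta,\mu)=-\ip{\theta}{S(\mu)}+\frac1{2n^2}\sum_{i\ne j}\big[\mu_{ij}\log\mu_{ij}+(1-\mu_{ij})\log(1-\mu_{ij})\big]+\frac{\epsilon}{2n^2}\|\mu\|^2,\\
f^*(\theta)=\min_{\mu\in\U}f(\theta,\mu),\qquad F(\theta)=-\ip{\theta}{S(g_n)}-f^*(\theta),\qquad q(\theta,\mu)=f(\theta,\mu)-f^*(\theta).
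\end{gather*}
The functions $f$, $F$ and $q$ are written $f_n^\epsilon$, $F_n$ and $q^\epsilon$ in \citet{choi}. The bilevel program amounts to minimizing $F$ subject to $q\le0$.

\section{Description of algorithm}\label{sec:algo}

Fix $\eta>0$. For vectors $a$ and $v$, define
\[
\lambda(a,v)=\max\Big\{0,\ \eta-\frac{\ip av}{\|v\|^2}\Big\},\qquad D(a,v)=a+\lambda(a,v)\,v,
\]
with $\lambda(a,0)=0$. I regard $\nabla F=(\nabla_\theta F,0)$ as a vector in the joint space of $(\theta,\mu)$, and write $\Pi_\U$ for the projection onto $\U$.

\begin{algo}[VRBEA, \citealp{choi}]\label{algo}
Start from $(\theta_0,\mu_0)$. For $t=0,\dots,T-1$:
\begin{description}
\item[Step 1.] Set $\mu_t^{(0)}=\mu_t$, and for $k=0,\dots,K-1$ set
\[
\mu_t^{(k+1)}=\Pi_\U\big(\mu_t^{(k)}-\alpha\nabla_\mu f(\theta_t,\mu_t^{(k)})\big).
\]
\item[Step 2.] Set $\hat\nabla q_t=\nabla f(\theta_t,\mu_t)-\big(\nabla_\theta f(\theta_t,\mu_t^{(K)}),\,0\big)$.
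\item[Step 3.] Set $\delta_t=D(\nabla F(\theta_t),\hat\nabla q_t)$ and $(\theta_{t+1},\mu_{t+1})=(\theta_t,\mu_t)-\xi_t\delta_t$.
\end{description}
\end{algo}

This is the iteration analyzed in Appendix A of \citet{choi}. Step 3 has no projection, while the energy function is defined on $\Theta\times\U$. Statements \eqref{choi1} and \eqref{choi2} thus presuppose that the iterates lie in $\Theta\times\U$, and I keep that convention.

\section{Theoretical analysis of algorithm}\label{sec:theory}

For a weight $\gamma>0$, the energy function and the measure of stationarity are
\[
\Phi=F+\gamma q,\qquad \K=\|D(\nabla F,\nabla q)\|^2+q.
\]
A subscript $t$ denotes the value at $(\theta_t,\mu_t)$. Note that $\K$ uses the exact gradient $\nabla q$, whereas the algorithm uses $\hat\nabla q_t$.

\subsection{Assumptions}

\begin{assumption}[Domains]\label{a:domain}
The sets $\Theta$ and $\U$ are nonempty, closed and convex.
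\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
The functions $F$ and $f$ are differentiable at every point of $\Theta$ and $\Theta\times\U$, respectively, and their gradients are $L$-Lipschitz on these sets.\footnote{Because of the entropy term, \citet{choi} checks this on the set $\U_\zeta$ of matrices with off-diagonal entries in $[\zeta,1-\zeta]$. The choice $\U=\U_\zeta$ is allowed here.}
\end{assumption}

\begin{assumption}[Projected PL inequality]\label{a:pl}
The inner step size satisfies $0<\alpha<2/L$. For every $\theta\in\Theta$, the function $f(\theta,\cdot)$ has exactly one minimizer $\mu^*(\theta)$ in $\U$. For some $\kappa>0$ and all $(\theta,\mu)\in\Theta\times\U$,
\[
\alpha^{-2}\big\|\mu-\Pi_\U(\mu-\alpha\nabla_\mu f(\theta,\mu))\big\|^2\ge\kappa\,q(\theta,\mu).
\]
\end{assumption}

The original theorems assume the case $\kappa=2\rho/\alpha$, where $\rho$ is a modulus of strong convexity. They list the range $\alpha\le2/L$, but their projected PL assumption restricts it to $\alpha\le1/L$. Assumption \ref{a:pl} therefore covers every inner step size they admit.

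\begin{assumption}[Boundedness]\label{a:bound}
On $\Theta\times\U$, each of $|F|$, $|f|$, $\|\nabla F\|$ and $\|\nabla f\|$ is at most $M$.
\end{assumption}

This is Assumption 6.1.3 of \citet{choi}. It follows from Assumption \ref{a:smooth} when $\Theta$ is compact, as that paper supposes throughout. I need it only to turn explicit inequalities into $O(\cdot)$ statements.

\subsection{Theorems}

Three constants, which depend only on $L$, $\kappa$ and $\alpha$, describe the inner loop:
\[
\beta=\frac1\alpha-\frac L2>0,\qquad r=e^{-\alpha^2\beta\kappa/2}<1,\qquad A=\frac{L}{(1-r)\sqrt{\beta\kappa}}.
\]
Fix any number $N\ge(2+A)^2$, and set
\[
\gamma=9\eta N^2,\qquad C_K=\min\{k\ge1:9NAr^k\le1\},\qquad \bar\xi=\frac1{2(1+2\gamma)L},\qquad c=\min\{1,\kappa\eta^2N^2\}.
\]
The main choice is $N=\max\{(2+A)^2,\,1/(\eta\sqrt\kappa)\}$, for which $c=1$.

The first theorem describes one outer step.

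\begin{theorem}\label{thm1}
Let Assumptions \ref{a:domain}--\ref{a:pl} hold, and run Algorithm \ref{algo} with $K\ge C_K$. For every $\xi_t>0$,
\begin{equation}
\Phi_{t+1}-\Phi_t\le-\frac c2\,\xi_t\K_t-\frac{\xi_t}4\Big(1-\frac{\xi_t}{\bar\xi}\Big)\|\delta_t\|^2.\label{descent}
\end{equation}
If Assumption \ref{a:bound} also holds, then with $C=M^2(1+\eta^2N)/(4\bar\xi)$,
\begin{equation}
\Phi_{t+1}-\Phi_t\le-\frac c2\,\xi_t\K_t+C\xi_t^2.\label{descent2}
\end{equation}
\end{theorem}

With $c=1$, inequality \eqref{descent2} gives \eqref{choi1} on the whole original range $\xi_t\le2/L$, where $\xi_t^2\le\sqrt{2/L}\,\xi_t^{3/2}$. For $\xi_t\le\bar\xi$, inequality \eqref{descent} shows that $\Phi$ falls strictly at every step with $\K_t>0$, both before and after $t_0$.

The second theorem gives the rate over the whole run.

\begin{theorem}\label{thm2}
Let Assumptions \ref{a:domain}--\ref{a:bound} hold, and run Algorithm \ref{algo} with $K\ge C_K$. If $\xi_t=T^{-1/2}$, then
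\[
\frac1T\sum_{t=0}^{T-1}\K_t\le\frac{2}{c\sqrt T}\,[\Phi_0-\Phi_T]+\frac{2C}{c\sqrt T}=O(T^{-1/2}).
\]
If instead $\xi_t=\xi$ for a fixed $\xi\in(0,\bar\xi]$, then
\[
\frac1T\sum_{t=0}^{T-1}\K_t\le\frac{2}{c\,\xi T}\,[\Phi_0-\Phi_T]=O(T^{-1}).
\]
\end{theorem}

Since $\Phi$ is bounded, the first bound implies \eqref{choi2} for every admissible $N$. Taking $N=(2+A)^2$ gives \eqref{choi2} with a threshold $C_K$ that depends only on $L$, $\kappa$ and $\alpha$. For the one-step bound with the exact factor $\frac12$, my threshold also depends on the fixed hyperparameter $\eta$, through $\log(1/\eta)$. The original statement does not list this dependence, but Appendix B shows that it is unavoidable.

\section{Conclusion}\label{sec:conclusion}

With a fixed number of inner iterations and a small outer step, the VRBEA is an ordinary descent method for $F+\gamma q$, and its convergence rate follows by telescoping. The reason is that the upper-level gradient has no component along the mean-field variable. The argument applies to other smooth upper-level objectives of $\theta$ alone (Appendix B). It does not cover the general setting of \citet{bome}, where \eqref{key} can fail. Like the original theorems, the results concern optimization at a fixed network size with the exact gradient $\nabla F$. They say nothing about the statistical accuracy of the mean-field estimator.

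\begin{thebibliography}{99}
\bibitem[Ahmadi et~al.(2026)]{ahmadi}
Ahmadi, M.~M., J.~Cao, A.~Mokhtari, and E.~Yazdandoost Hamedani (2026). Stochastic dynamic barrier perturbed gradient methods for nonconvex simple bilevel optimization. arXiv:2607.10957.

\bibitem[Bolte et~al.(2017)]{bolte}
Bolte, J., T.~P. Nguyen, J.~Peypouquet, and B.~W. Suter (2017). From error bounds to the complexity of first-order descent methods for convex functions. \emph{Mathematical Programming} 165, 471--507.

\bibitem[Cao et~al.(2025)]{cao}
Cao, J., R.~Jiang, E.~Yazdandoost Hamedani, and A.~Mokhtari (2025). On the complexity of finding stationary points in nonconvex simple bilevel optimization. arXiv:2507.23155.

\bibitem[Choi(2025)]{choi}
Choi, Y. (2025). Variational regularized bilevel estimation for exponential random graph models. arXiv:2512.07176.

\bibitem[Cortild et~al.(2026)]{cortild}
Cortild, D., M.~Staudigl, J.~Peypouquet, and C.~Cartis (2026). Stochastic nonconvex bilevel optimization: Improved rates without rare-visit assumption. arXiv:2609.06580.

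\bibitem[Danskin(1966)]{danskin}
Danskin, J.~M. (1966). The theory of max-min, with applications. \emph{SIAM Journal on Applied Mathematics} 14, 641--664.

\bibitem[Gong et~al.(2021)]{gong}
Gong, C., X.~Liu, and Q.~Liu (2021). Automatic and harmless regularization with constrained and lexicographic optimization: A dynamic barrier approach. \emph{Advances in Neural Information Processing Systems} 34.

\bibitem[Karimi et~al.(2016)]{karimi}
Karimi, H., J.~Nutini, and M.~Schmidt (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition. arXiv:1608.04636.

\bibitem[Liu et~al.(2022)]{bome}
Liu, B., M.~Ye, S.~Wright, P.~Stone, and Q.~Liu (2022). BOME! Bilevel optimization made easy: A simple first-order approach. \emph{Advances in Neural Information Processing Systems} 35. arXiv:2209.08709.

\bibitem[Mele and Zhu(2023)]{melezhu}
Mele, A. and L.~Zhu (2023). Approximate variational estimation for a model of network formation. \emph{Review of Economics and Statistics} 105, 113--124.

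\bibitem[Nouiehed et~al.(2019)]{nouiehed}
Nouiehed, M., M.~Sanjabi, T.~Huang, J.~D. Lee, and M.~Razaviyayn (2019). Solving a class of non-convex min-max games using iterative first order methods. arXiv:1902.08297.

\bibitem[Polyak(1963)]{polyak}
Polyak, B.~T. (1963). Gradient methods for the minimisation of functionals. \emph{USSR Computational Mathematics and Mathematical Physics} 3, 864--878.
\end{thebibliography}

\section*{Appendix A}

I use two textbook facts. A function $h$ with $\ell$-Lipschitz gradient on a convex set satisfies
\begin{equation}
\big|h(y)-h(x)-\ip{\nabla h(x)}{y-x}\big|\le\tfrac\ell2\|y-x\|^2\label{taylor}
\end{equation}
on that set. The projection $\Pi_\U$ is nonexpansive, and $\ip{y-\Pi_\U y}{x-\Pi_\U y}\le0$ for all $x\in\U$. The two lemmas are proved after the theorems.

\subsection*{Proof of Theorem \ref{thm1}}

Fix $t$ and drop it from the notation. Write
\[
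a=\nabla F(\theta),\quad v=\nabla q(\theta,\mu),\quad \hat v=\hat\nabla q,\quad \lambda=\lambda(a,\hat v),\quad \delta=a+\lambda\hat v,
\]
and put
\[
d=\|\delta\|,\qquad p=\|\nabla_\mu f(\theta,\mu)\|,\qquad w=\eta Np.
\]
The $\mu$-block of $\delta$ is $\lambda\nabla_\mu f(\theta,\mu)$. Hence $\lambda p\le d$, which is \eqref{key}.

\medskip\noindent\textbf{Step 1: the gradients.}
By definition, $q=f+F+\ip{\theta}{S(g_n)}$. So $\nabla q$ is $2L$-Lipschitz and $\nabla\Phi$ is $(1+2\gamma)L$-Lipschitz. The function $q(\cdot,\mu^*(\theta))$ is nonnegative on $\R^m$ and vanishes at $\theta$, so its gradient vanishes there. This says that $\nabla f^*(\theta)=\nabla_\theta f(\theta,\mu^*(\theta))$, and therefore
\[
v=\big(\nabla_\theta f(\theta,\mu)-\nabla_\theta f(\theta,\mu^*(\theta)),\ \nabla_\mu f(\theta,\mu)\big).
\]
The vector $\hat v$ is given by the same formula with $\mu^{(K)}$ in place of $\mu^*(\theta)$. Lemma \ref{lem:inner} with $k=0$ and $k=K$ gives $\|v\|\le(1+A)p$ and $\|v-\hat v\|\le Ar^Kp$. Since $K\ge C_K$ and $N\ge(2+A)^2$,
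\begin{equation}
\|v-\hat v\|\le\frac p{9N},\qquad \|v\|^2\le Np^2,\qquad p^2\le\|\hat v\|^2\le Np^2.\label{sizes}
\end{equation}

\medskip\noindent\textbf{Step 2: the measure of stationarity.}
By \eqref{sizes} and \eqref{key}, $\|a+\lambda v\|\le d+\lambda p/9\le\frac{10}9d$. Lemma \ref{lem:barrier}(ii) then gives $\|D(a,v)\|^2\le\frac54d^2+w^2$. Lemma \ref{lem:inner} gives $cq\le\eta^2N^2\kappa q\le w^2$. Thus
\begin{equation}
c\K\le\tfrac54d^2+2w^2.\label{Kbound}
\end{equation}

\medskip\noindent\textbf{Step 3: descent.}
By Lemma \ref{lem:barrier}(i), \eqref{sizes} and \eqref{key},
\begin{align*}
\ip a\delta&=d^2-\lambda\ip{\hat v}\delta=d^2-\eta\lambda\|\hat v\|^2\ge d^2-w\lambda p\ge d^2-wd,\\
\gamma\ip v\delta&=\gamma\ip{\hat v}\delta+\gamma\ip{v-\hat v}\delta\ge\gamma\eta p^2-\frac{\gamma pd}{9N}=9w^2-wd.
\end{align*}
Add the two lines, and use $2wd\le\frac18d^2+8w^2$ and then \eqref{Kbound}:
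\[
\ip{\nabla\Phi}\delta\ge\tfrac78d^2+w^2\ge\tfrac c2\K+\tfrac14d^2.
\]
By \eqref{taylor} applied to $\Phi$,
\[
\Phi_{t+1}-\Phi_t\le-\xi_t\ip{\nabla\Phi}\delta+\frac{\xi_t^2}{4\bar\xi}\,d^2.
\]
The last two displays prove \eqref{descent}. Under Assumption \ref{a:bound}, Lemma \ref{lem:barrier}(ii) with $\ell=0$ gives $d^2\le\|a\|^2+\eta^2\|\hat v\|^2\le M^2(1+\eta^2N)$, and \eqref{descent2} follows.\hfill$\square$

\subsection*{Proof of Theorem \ref{thm2}}

Let $\xi$ be the common step size. For $\xi=T^{-1/2}$, sum \eqref{descent2} over $t$ and divide by $c\xi T/2$. For $\xi\le\bar\xi$, do the same with \eqref{descent}, whose last term is then nonpositive. In both cases $|\Phi_0-\Phi_T|\le2(1+\gamma)M$, because $|F|\le M$ and $0\le q\le2M$.\hfill$\square$

\subsection*{Lemmata}

\begin{lemma}[Inner loop]\label{lem:inner}
Let Assumptions \ref{a:domain}--\ref{a:pl} hold. Fix $(\theta,\mu)\in\Theta\times\U$, let $p=\|\nabla_\mu f(\theta,\mu)\|$, and let $(\mu^{(k)})_{k\ge0}$ be the inner iterates started at $\mu$. Then $\kappa q(\theta,\mu)\le p^2$, and for every $k\ge0$,
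\[
\|\nabla_\theta f(\theta,\mu^{(k)})-\nabla_\theta f(\theta,\mu^*(\theta))\|\le Ar^kp.
\]
\end{lemma}

\begin{proof}
Put $e_k=q(\theta,\mu^{(k)})$ and $s_k=\|\mu^{(k+1)}-\mu^{(k)}\|$. Assumption \ref{a:pl} reads $\alpha^2\kappa e_k\le s_k^2$. Nonexpansiveness gives $s_0\le\alpha p$, which proves the first claim.

The projection inequality gives $\ip{\nabla_\mu f(\theta,\mu^{(k)})}{\mu^{(k+1)}-\mu^{(k)}}\le-s_k^2/\alpha$. With \eqref{taylor}, this yields $\beta s_k^2\le e_k-e_{k+1}$. Therefore
\[
e_{k+1}\le(1-\alpha^2\beta\kappa)e_k\le r^2e_k,\qquad s_k\le\sqrt{e_k/\beta}\le r^k\sqrt{e_0/\beta}.
\]
So the iterates converge to a point of $\U$ at which $q(\theta,\cdot)=0$. That point is $\mu^*(\theta)$. Summing $s_j$ over $j\ge k$ gives
\begin{equation}
L\|\mu^{(k)}-\mu^*(\theta)\|\le Ar^k\sqrt{\kappa q(\theta,\mu)}\le Ar^kp,\label{length}
\end{equation}
and Assumption \ref{a:smooth} completes the proof.
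\end{proof}

\begin{lemma}[Barrier direction]\label{lem:barrier}
For all vectors $a$ and $v$:
\begin{enumerate}
\item[(i)] $\ip v{D(a,v)}\ge\eta\|v\|^2$, with equality if $\lambda(a,v)>0$;
\item[(ii)] $\|D(a,v)\|^2\le\|a+\ell v\|^2+\eta^2\|v\|^2$ for every $\ell\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $v=0$ is trivial. Otherwise let $u=v/\|v\|$, and write $a=a_\perp+su$ with $a_\perp$ orthogonal to $u$. Then
\[
D(a,v)=a_\perp+\max\{s,\eta\|v\|\}\,u,\qquad a+\ell v=a_\perp+(s+\ell\|v\|)\,u,
\]
and $\lambda(a,v)>0$ exactly when $s<\eta\|v\|$. This gives (i). The maximum either equals $\eta\|v\|$ or lies in $[0,s+\ell\|v\|]$, which gives (ii).
\end{proof}

\section*{Appendix B}

\subsection*{The threshold in the one-step bound must depend on $\eta$}

I show that for each fixed $K\ge1$ and all small $\eta$, no weight $\gamma>0$ makes \eqref{choi1} hold in the following ERGM. Take $n=3$, the single statistic $S(\mu)=\frac19\sum_{i\ne j}\mu_{ij}$, an observed graph with one edge, $\epsilon=\alpha=1$ and $\U=\U_{1/4}$. Then $f(\theta,\mu)=\sum_{i\ne j}\varphi_\theta(\mu_{ij})$, where
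\[
9\varphi_\theta'(x)=\tfrac12\log\tfrac x{1-x}+x-\theta,\qquad \tfrac13\le\varphi_\theta''\le\tfrac{11}{27}\ \text{ on }[\tfrac14,\tfrac34].
\]
The zero $x(\theta)$ of $\varphi_\theta'$ increases strictly with $\theta$. Define $\bar\theta$ by $x(\bar\theta)=\frac13$. Let $\Theta$ be a compact interval around $\bar\theta$ on which $\frac14<x(\theta)<\frac12$. On it, $F'(\theta)=\frac23(x(\theta)-\frac13)$. Each inner step moves an entry toward $x(\theta)$ by a fraction of the distance between $\frac13$ and $\frac{11}{27}$, so the projection is inactive. The assumptions hold with $L=\frac34$, $\rho=\frac13$ and $\kappa=2\rho/\alpha$.

Let $\mu$ have all off-diagonal entries equal to $\frac12$. For every $\theta\in\Theta$,
\[
S(\mu^*(\theta))<S(\mu^{(K)})<S(\mu).
\]
Suppose that \eqref{choi1} holds along a sequence $\eta\to0$, with weights $\gamma=\gamma(\eta)>0$. Start the algorithm at an interior point $(\theta,\mu)$, divide by $\xi_0$, and let $\xi_0\to0$. In the notation of Appendix A, this gives
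\begin{equation}
\ip{a+\gamma v}\delta\ge q/2>0.\label{necessary}
\end{equation}
At $\theta=\bar\theta$ we have $a=0$ and $\delta=\eta\hat v$, so \eqref{necessary} forces $\gamma\to\infty$.

Now fix an interior $\theta>\bar\theta$. Here $\ip a{\hat v}=F'(\theta)\,[S(\mu^{(K)})-S(\mu)]<0$. As $\eta\to0$, the direction $\delta$ therefore tends to the projection $\delta^0$ of $a$ onto $\hat v^\perp$. Dividing \eqref{necessary} by $\gamma$ gives $\ip v{\delta^0}\ge0$ in the limit. But
\[
\ip v{\delta^0}=\ip{v-\hat v}{\delta^0}=\big[S(\mu^*(\theta))-S(\mu^{(K)})\big]\,F'(\theta)\,\frac{p^2}{\|\hat v\|^2}<0,
\]
a contradiction.

\subsection*{Other objective functions}

The ERGM formulas enter Appendix A only in Step 1, where they give the gradient and the smoothness of $f^*$. For arbitrary functions $F(\theta)$ and $f(\theta,\mu)$ satisfying Assumptions \ref{a:domain}--\ref{a:pl}, the following argument takes their place.

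Let $\theta$ and $\theta+h$ lie in $\Theta$, and put $b=\nabla_\theta f(\theta,\mu^*(\theta))$. For every $\nu\in\U$, inequalities \eqref{taylor} and \eqref{length} with $k=0$ give
\[
f(\theta+h,\nu)-f^*(\theta)-\ip bh\ \ge\ q(\theta,\nu)-A\sqrt{\kappa q(\theta,\nu)}\,\|h\|-\tfrac L2\|h\|^2\ \ge\ -\big(\tfrac L2+\tfrac{\kappa A^2}4\big)\|h\|^2.
\]
At $\nu=\mu^*(\theta)$, the left side is at most $\frac L2\|h\|^2$. Minimizing over $\nu$ shows that $f^*$ satisfies \eqref{taylor} with gradient $b$ and $\ell=L+\kappa A^2/2$. Both theorems then hold with the same proofs, once $(1+2\gamma)L$ is replaced by $(1+2\gamma)L+\gamma\kappa A^2/2$ in the definition of $\bar\xi$.

\end{document}
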